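\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Search-Free Lower Bounds for FP4 Ozaki~II Schemes
on Stated Sets of Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mazumder, Calotoiu and Hoefler certify by computer that an Ozaki~II emulation
of an FP64 matrix product of inner dimension $2^{14}$ takes at least $59$ FP4
GEMMs, provided each modulus is at most $474$ or a prime up to $246\,568\,393$.
We give a short proof of part of this theorem, with no search. It yields the
same bound of $59$ when the moduli are at most $474$ and avoid $25$ listed
values. The known $59$-GEMM scheme meets this condition. It yields the weaker
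bound of $53$ on their whole range, and also with primes of any size. We do not
recover their theorem in full. The proof uses linear algebra, elementary
counting and one weight per prime, and a pocket calculator suffices to check it.
\end{abstract}

\section{Introduction}

On several recent GPUs the FP4 matrix units are so much faster than the FP64
units that it pays to assemble one FP64 GEMM from many FP4 ones. Ozaki~II
\cite{ozaki} does so by multiplying modulo pairwise coprime moduli. At inner
dimension $K=2^{14}$, its base-$13$ version for the FP4 format E2M1 takes $75$
GEMMs \cite{base13}, and AWE \cite{awe} takes $59$.

Mazumder, Calotoiu and Hoefler \cite[\S III-F]{mch} show that $59$ is least
when every modulus is at most $474$ or a prime up to $246\,568\,393$. Their
certificate combines searches at small ranks, counts for the ranks from seven
to eighteen, and the exact solution of a program that selects the moduli.

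We ask how much of this can be proved by hand. Our answer falls short of their
theorem: one part keeps its constant on fewer moduli, and the other keeps all
its moduli at a lower constant. Put
\begin{align*}
E_3=\{&97,101,103,107,109,113,\\
      &115,119,125,127,131,133\},\\
E_4=\{&173,179,181,191,193,197,199,\\
      &211,223,343,425,452,464\}.
\end{align*}
Section~\ref{sec:background} defines the terms of the statement.

\begin{theorem}\label{thm:main}
Let an E2M1 configuration have cost $Q$ and modulus product $P>2^{121}$.
\begin{itemize}
\item[(a)] If every modulus is at most $474$ or prime, then $Q\ge53$.
\item[(b)] If every modulus is at most $474$, no channel of rank three has its
modulus in $E_3$, and none of rank four has its modulus in $E_4$, then
$Q\ge59$.
\end{itemize}
\end{theorem}

\subsection{Contributions}

\begin{enumerate}
\item Direct proofs of bounds on the moduli of E2M1 forms of small rank, and
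one argument for prime moduli at all ranks from four up
(Section~\ref{sec:rank}). We also prove the inequality $r\ge2N_S(p)-1$, which
\cite{mch} states without proof.
\item One inequality per channel in place of the selection program. Two
choices of its weights give the two parts of Theorem~\ref{thm:main}
(Section~\ref{sec:inst}). Part (a) includes primes beyond the certified range,
where the general count of \cite{mch} gives $Q\ge31$.
\end{enumerate}

\section{Background}\label{sec:background}

\subsection{Forms and Configurations}

We use the model of \cite{mch}. Doubling the values of E2M1 gives the
\defn{alphabet}
\[
S=\{0,\pm1,\pm2,\pm3,\pm4,\pm6,\pm8,\pm12\}.
\]
A \defn{form of rank $r$} modulo $m\ge2$ consists of \defn{tables}
$\alpha_k,\beta_k:\Z/m\to S$ and integers $\lambda_k$ with
\begin{equation}\label{eq:form}
\sum_{k=1}^r\lambda_k\alpha_k(t)\beta_k(u)\equiv tu\pmod m
\end{equation}
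for all $t,u$. Each term costs one GEMM. A modulus together with a form is a
\defn{channel}, and channels with pairwise coprime moduli make a
\defn{configuration}. Its \defn{cost} $Q$ is the sum of the ranks, and $P$ is
the product of the moduli. The reconstruction condition $P>K\cdot2^{107}$ of
\cite{mch} reads $P>2^{121}$ at $K=2^{14}$. We assume nothing about
accumulators or the order of reductions.

The two sides of \eqref{eq:form} play the same role, so any general statement
about the $\alpha_k$ holds for the $\beta_k$. Setting $u=1$ shows that
$t\mapsto(\alpha_1(t),\dots,\alpha_r(t))$ is injective. Choosing
representatives turns a form modulo $m$ into one of the same rank modulo any
divisor of $m$.

If an integer $g$ divides $s\in S$, then $s/g\in S$. We may therefore move
common factors into the $\lambda_k$ and assume that \emph{the values of each
table have greatest common divisor $1$}. A zero table is replaced by the
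constant $1$, with $\lambda_k=0$.

\subsection{Differences in the Alphabet}

Let $D(n)=D(-n)$ count the pairs in $S^2$ with difference $n$. Since $S=-S$,
it also counts those with sum $n$. Its nonzero values are
\[
\setlength{\arraycolsep}{3.5pt}
\begin{array}{c|cccccccccc}
n&0&1&2&3&4&5&6&7&8&9\\
D(n)&15&8&11&8&11&8&9&6&7&6\\ \hline
n&10&11&12&13&14&15&16&18&20&24\\
D(n)&6&4&5&2&4&2&3&2&2&1
\end{array}
\]
and hence
\begin{equation}\label{eq:energy}
\sum_{n\in\Z}D(n)^2=1735.
\end{equation}
Call a prime \defn{small} if it is at most $13$, and \defn{large} otherwise. No
large prime divides a nonzero difference, so the members of $S$ stay distinct
modulo every large prime.

\section{Bounding the Modulus by the Rank}\label{sec:rank}

This section bounds $m$ in terms of $r$. It treats primes first, then ranks up
to three, then rank four.

\subsection{Prime Moduli}

For a prime $p\mid m$, regard the tables, and $t$ and $u$ themselves, as
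functions from $\Z/m$ to $\mathbb F_p$.

\begin{lemma}\label{lem:split}
For every partition of $\{1,\dots,r\}$ into $I$ and $J$, either $t$ is in the
span of $\{\alpha_i\}_{i\in I}$ or $u$ is in the span of
$\{\beta_j\}_{j\in J}$.
\end{lemma}

\begin{proof}
If the first fails, some linear functional $\ell$ vanishes on those $\alpha_i$
and has $\ell(t)=1$. Applying it to \eqref{eq:form} gives
$u=\sum_{j\in J}\lambda_j\ell(\alpha_j)\beta_j(u)$.
\end{proof}

Let $N_S(p)$ be the least $n$ with $c_1S+\dots+c_nS=\mathbb F_p$ for some
$c_1,\dots,c_n$. Splitting the indices evenly gives
$N_S(p)\le\lceil r/2\rceil$. This is the inequality $r\ge2N_S(p)-1$ of
\cite{mch}, and the proof works over any alphabet. At odd ranks we need more.

\begin{lemma}\label{lem:prime}
A form modulo a prime $p$ has $p\le15^n$ if its rank is $2n$, and
$p\le1735\cdot15^{n-2}$ if its rank is $2n+1\ge5$.
\end{lemma}

\begin{proof}
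We may assume $p>15^n$, so that no $n$ tables span $t$ or $u$. At rank $2n$
this contradicts Lemma~\ref{lem:split}.

At rank $2n+1$, that lemma shows that any $n+1$ of the $\alpha_k$ span $t$.
They are independent, and $t$ involves each of them, since $n$ do not suffice.
Subtract the expression for $t$ in $\alpha_2,\dots,\alpha_{n+2}$ from the one
in $\alpha_1,\dots,\alpha_{n+1}$. This gives a nontrivial relation
$\sum_{k\le n+2}c_k\alpha_k=0$, and by independence no $c_k$ is zero. These
tables determine $t$, so $\sum c_kx_k=0$ has at least $p$ solutions in
$S^{n+2}$.

Let $R_{ij}(w)$ count the solutions of $c_ix_i+c_jx_j=w$ in $S^2$. As $p>48$,
we may regard $D$ as a function on $\mathbb F_p$. By Cauchy--Schwarz and
\eqref{eq:energy},
\[
\sum_wR_{ij}(w)^2=\sum_vD(v/c_i)D(v/c_j)\le1735.
\]
Each of the $15^{n-2}$ choices of $x_5,\dots,x_{n+2}$ leaves
$\sum_wR_{12}(w)R_{34}(e-w)$ solutions, for some $e$. By Cauchy--Schwarz
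again, this is at most $1735$.
\end{proof}

\subsection{Tables That Read a Prime}

A table $f$ \defn{reads} a prime $p\mid m$ if $t\equiv cf(t)\pmod p$ for some
$c$ and all $t$. It then takes at least $p$ values, so $p$ is small. Each
nonzero class modulo $2$ or $3$ holds four members of $S$, and no prime
$p\ge5$ divides a nonzero member. This gives the following fact.

\begin{itemize}
\item[($*$)] A table that reads $p\le3$ takes at most four values on the
classes $t\equiv1\pmod p$. One that reads $p\ge5$ is zero on the classes
$t\equiv0\pmod p$.
\end{itemize}

\begin{lemma}\label{lem:read}
If $m>15^{r-1}$, then each $\alpha_k$ reads a prime $p_k$. Moreover
$m\le4^nL$, where $L$ is the product of the distinct $p_k$ and $n$ is the
number of indices with $p_k\le3$.
\end{lemma}

\begin{proof}
Fix $k$. By pigeonhole, some $u\ne u'$ have $\beta_j(u)=\beta_j(u')$ for all
$j\ne k$. With $\delta=u-u'$, subtraction in \eqref{eq:form} gives
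$\mu\alpha_k(t)\equiv\delta t\pmod m$ for a constant $\mu$. An integer
combination of the values of $\alpha_k$ equals $1$, so $\mu\equiv c\delta$ for
some $c$. Thus $\delta\,(t-c\alpha_k(t))\equiv0$, and $\alpha_k$ reads every
prime factor of the additive order of $\delta$.

Now take the $m/L$ classes $t$ that are $1$ modulo each $p_k\le3$ and $0$
modulo the other $p_k$. By ($*$) they give at most $4^n$ tuples
$(\alpha_k(t))_k$, and these tuples are distinct.
\end{proof}

\begin{example}
A form of rank two modulo $169$ would have $L=13$ and $n=0$. One modulo $64$
would have $L=2$ and $n=2$. Both violate $m\le4^nL$.
\end{example}

\subsection{Rank Three}

We use Pick's theorem \cite{pick}: a polygon with vertices in a plane lattice
of determinant $m$, with $i$ lattice points inside and $b$ on its boundary,
has area $m(i+b/2-1)$.

\begin{lemma}\label{lem:count}
Let $m\ge137$ be odd, and let $c_1,c_2,c_3$ be prime to $m$. Then
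$c_1x_1+c_2x_2+c_3x_3\equiv0\pmod m$ has at most $135$ solutions in $S^3$.
\end{lemma}

\begin{proof}
Fixing one variable leaves a \emph{slice}: the points of $S^2$ in a translate
of a lattice of determinant $m$. Two points of a slice differ in both
coordinates. If the fifteen slices of some variable have at most nine points
each, we are done. So let every pair $x_i,x_j$ have a slice with at least ten.

At most four of its points have a coordinate $\pm12$, so six lie in
$[-8,8]^2$. These six are collinear, since otherwise their convex hull would
have area at least $2m>256$. In either coordinate, two of the six fall in the
same one of the five sets
\[
\{-8,-6\},\ \{-4,-3,-2\},\ \{-1,0,1\},\ \{2,3,4\},\ \{6,8\}.
\]
The closest two points on the line therefore differ by $1$ or $2$ in each
coordinate. Hence $c_i/c_j$ is $\pm1$, $\pm2$ or $\pm\frac12$ modulo $m$.

This holds for all three pairs, and $\pm4$ is not among those ratios. Up to
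signs, order and a common unit, the coefficients are thus $(1,1,1)$, $(1,1,2)$
or $(1,2,2)$. The sum then has magnitude at most $60$, so it vanishes over
$\Z$. The numbers of solutions are $\sum_{s\in S}D(s)=133$,
$\sum_{s\in S}D(2s)=109$ and $\sum_{s\in S\cap2\Z}D(s/2)=109$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $m$ have a large prime factor and a form of rank three. Then $m\le112$ if
$m$ is even, $m\le168$ if $3\mid m$, and $m\le135$ otherwise.
\end{lemma}

\begin{proof}
First let $p\mid m$ be a prime that none of the six tables reads. By
Lemma~\ref{lem:split}, any two of the $\alpha_k$ span $t$ modulo $p$. One alone
does not, so any two are independent. For each $u$, \eqref{eq:form} gives
\begin{equation}\label{eq:relation}
c_1\alpha_1+c_2\alpha_2+c_3\alpha_3\equiv0\pmod m,
\end{equation}
where $c_k=\lambda_k(\beta_k(u)-u\beta_k(1))$. Setting $t=u=1$ in
\eqref{eq:form} shows that $p\nmid\lambda_k\beta_k(1)$ for some $k$. That
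$\beta_k$ does not read $p$, so some $u$ has $p\nmid c_k$. By independence,
$p$ then divides none of $c_1,c_2,c_3$. It follows that $p\ne2$, as otherwise
the three $\alpha_k$ would be the only nonzero members of their span, and one
would equal $t$.

This applies to a large prime $q\mid m$. On the classes with $\alpha_1(t)=s$,
each of $\alpha_2,\alpha_3$ determines the other modulo $q$, hence exactly. So
there are at most $15$ such classes. If there are $15$, both tables run through
$S$, and summing \eqref{eq:relation} gives $q\mid15c_1s$, so $s=0$. By
symmetry, every table takes the value $0$ at most $15$ times and any other
value at most $14$ times.

By ($*$), no table reads a prime $p\ge5$, because $m/p\ge q>15$. If a table
reads $p\le3$, then ($*$) gives $m\le56p$. This case includes every even $m$.
If no prime is read, then $m$ is odd, and the Chinese Remainder Theorem merges
the relations \eqref{eq:relation} into one whose coefficients are prime to $m$.
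It has at least $m$ solutions in $S^3$, so $m\le135$ by Lemma~\ref{lem:count}.
\end{proof}

\subsection{Rank Four}

\begin{lemma}\label{lem:four}
If $m$ has only large prime factors and a form of rank four, then $m\le225$.
\end{lemma}

\begin{proof}
Otherwise some $t\ne t'$ agree in $\alpha_1,\alpha_2$. With $\delta=t-t'$ and
$x_k=\alpha_k(t)-\alpha_k(t')$,
\[
\lambda_3x_3\beta_3(u)+\lambda_4x_4\beta_4(u)\equiv\delta u\pmod m.
\]
The left side takes at most $225$ values, so $\delta$ is not a unit, and some
prime $q\mid m$ divides it. The right side takes at least $17$ values, so the
left is not a function of a single table. In particular $x_3$ and $x_4$ are
nonzero, hence nonzero modulo $q$.

If $q\nmid\lambda_3$, the congruence modulo $q$ makes $\beta_3$ a function of
$\beta_4$, which is excluded. So $q\mid\lambda_3$, and likewise
$q\mid\lambda_4$. The first two terms then give a form of rank two modulo $q$,
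contrary to Lemma~\ref{lem:prime}.
\end{proof}

\section{Instantiation}\label{sec:inst}

We now prove both parts of Theorem~\ref{thm:main}.

\subsection{One Weight per Prime}

Choose $z>1$ and a \defn{weight} $\omega(p)\ge1$ for each prime. Suppose that
every channel, of modulus $m$ and rank $r$, satisfies
\begin{equation}\label{eq:channel}
m\le z^r\prod_{p\mid m}\omega(p).
\end{equation}
No prime divides two moduli, so multiplying gives
\begin{equation}\label{eq:total}
P\le z^Q\prod_p\omega(p).
\end{equation}

Table~\ref{tab:weights} gives $z$ and the weights of the small primes for each
part. For (a), put $\omega(q)=q/z^3$ at the nine primes from $89$ to $131$.
For (b), put $\omega(q)=q/z^3$ at the eleven primes from $43$ to $89$, and
$\omega(q)=q/z^4$ at the four from $151$ to $167$. All other weights are $1$.

\begin{table}[t]
\caption{Weights of the small primes, and $\lfloor z^r\omega(p)\rfloor$ at
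each rank $r$.}
\label{tab:weights}
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llrrrrrr@{}}
\toprule
&$p$&2&3&5&7&11&13\\
\midrule
(a) $z=4.45$&$\omega(p)$&1.8&2.7&1.42&1.58&2.48&2.93\\
&$r=1$&8&12&6&7&11&13\\
&$r=2$&35&53&28&31&49&58\\
&$r=3$&158&237&125&139&218&258\\
&$r=4$&705&1058&556&619&972&1148\\
\midrule
(b) $z=3.5$&$\omega(p)$&3&3.92&2.22&2&3.15&3.95\\
&$r=1$&10&13&7&7&11&13\\
&$r=2$&36&48&27&24&38&48\\
&$r=3$&128&168&95&85&135&169\\
&$r=4$&450&588&333&300&472&592\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Checking the Channels}

We verify \eqref{eq:channel} for every channel that the theorem allows.

\emph{Rank at most three, $m>15^{r-1}$.}
A prime that occurs $j$ times among the $p_k$ of Lemma~\ref{lem:read}
contributes to its bound a factor $4^jp$ if $p\le3$, and $p$ otherwise. For
$j\le2$ the table shows that this is at most $z^j\omega(p)$. The case $j=3$
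would give $225<m\le192$. This covers all of rank one.

\emph{Rank two, $m\le15$.}
Every entry in the rows $r=2$ exceeds $15$.

\emph{Rank three, $m\le225$.}
If $m$ has two distinct small prime factors, their weights make the right side
of \eqref{eq:channel} at least $225$, except that the pair $5,7$ guarantees
only $190$. The one multiple of $35$ in between is $210$, which has other
pairs.

If $m$ is a power of a small prime, it divides $128$, $81$, $125$, $49$, $121$
or $169$. If $m$ has one small and one large prime factor, then by
Lemma~\ref{lem:three} it is even and at most $112$, a multiple of $3$ up to
$168$, or one of $85,95,115,119,133$. The rows $r=3$ cover all of these, apart
from members of $E_3$ in (b).

Otherwise $m$ is a large prime, at most $131$ by Lemma~\ref{lem:three}. Then
$m\le z^3\omega(m)$ by the choice of weights, again apart from $E_3$ in (b).

\emph{Rank four.}
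If $m$ has no small prime factor, Lemma~\ref{lem:four} makes it a prime below
$225$. In (a), $z^4>392$. In (b), $z^4>150$, the primes from $151$ to $167$
give equality, and the larger ones lie in $E_4$.

If $m$ has a small prime factor, then $m\le474$, and the table settles (a). In
(b), two distinct small primes give a right side above $666$. The moduli with
just one that exceed its entry in the table are:
\begin{itemize}
\item $343$, $425$, $452$ and $464$, which lie in $E_4$;
\item $2\cdot227$, $2\cdot229$ and $2\cdot233$, which have no form of rank
four, by Lemma~\ref{lem:prime} at the large factor;
\item some products $sq$ with $s\in\{5,7,8,11\}$ and $q$ a prime from $43$ to
$89$. These satisfy \eqref{eq:channel}, because $q=z^3\omega(q)$ and the row
$r=1$ covers $s$.
\end{itemize}

\emph{Rank at least five.}
In both parts $z^5>474$. In (a), also $z^5>1735$ and $z^2>15$, so
Lemma~\ref{lem:prime} gives $m\le z^r$ at every prime.

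\subsection{The GEMM Count}

In (a), the weights of the small primes multiply to less than $80$. If
$Q\le52$, then \eqref{eq:total} gives
\begin{align*}
P&<4.45^{25}\cdot80\cdot(89\cdot97\cdots131)\\
 &<2^{53.85+6.33+60.78}<2^{121},
\end{align*}
where the dots run over primes. In (b), they multiply to less than $650$. If
$Q\le58$, then
\begin{align*}
P&<3.5^{9}\cdot650\cdot(43\cdot47\cdots89)\cdot(151\cdots167)\\
 &<2^{16.27+9.35+66.09+29.27}<2^{121}.
\end{align*}
Both contradict $P>2^{121}$, which proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{example}\label{ex:awe}
AWE \cite[\S V-C]{awe} has rank one at $7,8,9,11$, rank three at $85$, $169$
and the primes from $43$ to $89$, and rank four at $139,149,151,157$. Its cost
is $59$ and $P>2^{121}$. No modulus lies in $E_3\cup E_4$, so it attains the
bound of part (b).
\end{example}

\section{Related Work}

\subsection{The Ozaki Schemes}

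The model, the theorem that $59$ is least on a range of moduli, and the plan of
bounding each channel before choosing the moduli are due to Mazumder, Calotoiu
and Hoefler \cite{mch}. Part (b) is a special case of their theorem, and the
even ranks of Lemma~\ref{lem:prime} follow from their inequality for $N_S(p)$.
Our proofs assume none of their results. Hayashi et al.\ gave the $75$- and
$59$-GEMM schemes \cite{base13,awe}.

\subsection{The Tools}

Lemma~\ref{lem:split} is the familiar argument that, in a multiplicative
secret-sharing scheme, two unqualified sets cannot cover all players
\cite{cdm}. It parallels the bound of $2n-1$ products for multiplication in a
field extension of degree $n$ \cite{winograd}. The sum \eqref{eq:energy} is the
additive energy of $S$, and its use with Cauchy--Schwarz is standard
\cite{taovu}. After taking logarithms, \eqref{eq:total} is weak duality for a
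linear relaxation of the selection program in \cite{mch}.

\section{Limitations}

\subsection{Six GEMMs Short on the Full Range}

On the range of \cite{mch} we prove $53$, not $59$. To admit a prime above
$474$, the weights of part (b) need $p\le3.5^r$. At rank five that means
$p\le525$, whereas Lemma~\ref{lem:prime} gives $1735$. Neither part covers
composite moduli above $474$.

\subsection{Twenty-Five Cases Are Left to Search}

We do not decide whether forms of rank three exist on $E_3$, or of rank four on
$E_4$. Ruling them out would give $59$ for all moduli up to $474$. For primes
from $97$ to $131$, counting the solutions of \eqref{eq:relation} cannot do so,
since $x_1+x_2+x_3=0$ has $133$ of them. One must examine which classes those
solutions represent.

\subsection{Attainment Is Quoted}

The forms of Example~\ref{ex:awe} were found by computer in \cite{awe}, and we
do not rederive them. Theorem~\ref{thm:main} does not depend on them.

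\section{Conclusion}

At $K=2^{14}$, elementary arguments show that an E2M1 configuration needs $59$
GEMMs if its moduli are at most $474$ and avoid $25$ values, and $53$ if each
modulus is at most $474$ or prime. The bound of $59$ on the whole range of
\cite{mch} still rests on its computer certificate.

\end{document}
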